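\documentclass{article}

\usepackage{amsmath,amssymb,amsthm}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}

\newcommand{\E}{\mathrm{E}}

\begin{document}

\title{How White Can the Quantization Errors of fGn and fBm Signals Be?}
\author{Claude}
\date{Autonomous unpublished manuscript}

\maketitle

\begin{abstract}
This Letter studies memoryless, undithered $M$-level quantizers. For
stationary unit-variance fGn with Hurst exponent $H<\frac12$, and mean
square error at most one, the largest number of consecutive errors
that can be exactly uncorrelated is $(2+o(1))M$. The least possible
uniform bound on the error autocovariances at nonzero lags is
$M^{-(4-4H+o(1))M}$. One sequence of asymmetric quantizers attains both
limits. For odd quantizers, or for $H>\frac12$, no two errors are
uncorrelated and the best decay is exponential in $M$. For fBm on a
fixed finite horizon, the error of any sufficiently fine quantizer can
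be made exactly white by slightly moving its output levels.
\end{abstract}

\section{Introduction}
\label{sec:1}

Fractional Gaussian noise (fGn) and fractional Brownian motion (fBm)
are standard models of signals with power-law correlations
\cite{MV68}. Such signals are recorded with a finite number $M$ of
amplitude levels, so any spectrum computed from the record contains a
contribution from the quantization error.

This contribution is simplest when the error is white and uncorrelated
with the signal, for it then only adds a constant to the spectrum. Li,
Li, Chen and Zhang \cite{LLCZ09} argued that uniformly quantized fGn
and fBm can be treated in this way at high resolution. Their theorems
concern a sigma-delta form of the error, exclude overload, and are
limits in time. They leave open how closely an ordinary quantizer with
$M$ levels can meet the white noise model.

This Letter answers that question for deterministic memoryless
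quantizers, with overload included. The main result concerns
stationary unit-variance fGn with $H<\frac12$. We construct an
asymmetric quantizer, with mean square error $O(1/M)$, whose error is
exactly white on every block of $(2-o(1))M$ samples and has all
remaining autocovariances at most $M^{-(4-4H-o(1))M}$ in size. We also
prove that neither constant, $2$ or $4-4H$, can be improved among
quantizers with mean square error at most one. For fBm we show that
exact whiteness is attainable on any fixed finite horizon, for every
$H$. Throughout, whiteness refers to second moments, not to
independence.

\section{The Discrete-Time Signals and the Quantizers}
\label{sec:2}

We use the following signals, with $H\in(0,1)$.

1) The fGn $X(n)$ is a centered stationary Gaussian sequence of unit
variance. Its correlation at lag $j\ge1$ is either
\begin{equation}
\rho_j=\frac{(j+1)^{2H}-2j^{2H}+(j-1)^{2H}}{2}
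\quad\text{or}\quad
\rho_j=\prod_{i=1}^{j}\frac{i+H-\frac32}{i-H+\frac12}.
\end{equation}
The first choice gives the increments of continuous-time fBm. The
second gives the ARFIMA process of \cite{Hosking81}, which is the
stationary version of the model in \cite{LLCZ09}. For $H=\frac12$ the
samples are independent and every quantizer has uncorrelated errors.
For $H\ne\frac12$, all $\rho_j$ have the sign of $H-\frac12$. Writing
$r_j=|\rho_j|$ and $\alpha=2-2H$, we have $r_1<1$ and
\begin{equation}
\label{eq:r}
0<r_j\le Cj^{-\alpha},\qquad r_j-r_{j+1}\ge c\,j^{-\alpha-1}.
\end{equation}
Indeed, $r_j=H|2H-1|\int_{-1}^1(1-|u|)(j+u)^{-\alpha}du$ in the first
model and $r_{j+1}/r_j=1-\alpha/(j+\frac32-H)$ in the second. In
particular $r_j\asymp j^{-\alpha}$. Here and below, $c$ and $C$ are
positive constants that do not depend on $M$.

2) The fBm $B(n)$ is either continuous-time fBm sampled at distinct
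positive times, or the discrete-time process used in \cite{LLCZ09},
\begin{equation}
B(n)=\sum_{k=0}^{n}
\frac{\Gamma(k+H+\frac12)}{\Gamma(H+\frac12)\,k!}\,W(n-k),
\end{equation}
where $W$ is standard Gaussian white noise. In both cases the samples
have distinct variances, and any two have correlation coefficient in
$(0,1)$.

An \emph{$M$-level quantizer} is a step function
$Q:\mathbb R\to\mathbb R$ with at most $m=M-1$ jumps. Its error is
$e(x)=Q(x)-x$. It is \emph{odd} if $Q(-x)=-Q(x)$ away from the jumps,
as is the uniform quantizer on $[-b,b]$.

For fGn, let $\mathcal Q_M$ be the class of $M$-level quantizers with
$\E\,e(X(0))^2\le1$, that is, those no worse than the constant output
$0$. Let $N_M$ be the supremum of all $N$ such that some
$Q\in\mathcal Q_M$ makes $e(X(1)),\dots,e(X(N))$ uncorrelated, and let
\begin{equation}
\varepsilon_M=\inf_{Q\in\mathcal Q_M}\ \sup_{j\ge1}\,
\bigl|\mathrm{Cov}\bigl(e(X(0)),e(X(j))\bigr)\bigr|.
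\end{equation}

\section{The Whitest Quantization Errors of the fGn and fBm Signals}
\label{sec:3}

The white noise model goes back to Bennett \cite{Bennett48}. Sripad and
Snyder \cite{SS77} characterized the inputs for which an unbounded
uniform quantizer has uniform and white errors; Gaussian inputs meet
their condition only approximately. High-resolution justifications are
given in \cite{MN05,JWW07} and, for nonuniform quantizers, by
Viswanathan and Zamir \cite{VZ01}. Rounded long-memory processes are
studied in \cite{LL11}. Known ways to get white errors include dither
\cite{GS93} and sigma-delta feedback \cite{CG92}; the latter underlies
\cite{LLCZ09}, and our lower bounds apply to neither. Akyol and Rose
\cite{AR13} design deterministic quantizers whose error is exactly
uncorrelated with the source. We know of no earlier work that
optimizes the correlation \emph{between} errors over all $M$-level
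quantizers.

Two ideas below come from the approximation of Gaussian laws by finite
mixtures. Wu and Verd\'u \cite{WV10} used Gauss quadrature to obtain
exponentially small errors; see also \cite{KOG21}. Ma, Wu and Yang
\cite{MWY24} obtained lower bounds from low-rank approximation of
moment matrices, and \textit{Lemma \ref{lem:rank}} follows that
principle.

Let $\gamma$ be the standard Gaussian measure, $\phi$ its density, and
$h_k$ its orthonormal Hermite polynomials. We use their classical
properties and those of Gauss quadrature \cite{Szego75}, the inequality
$|h_k(x)|\le e^{x^2/4}$ \cite{Indritz61}, and Mehler's formula
\begin{equation}
\label{eq:mehler}
p_r(x,y):=\frac{\exp\bigl(-\frac{x^2+y^2-2rxy}{2(1-r^2)}\bigr)}
{2\pi\sqrt{1-r^2}}
=\phi(x)\phi(y)\sum_{k\ge0}r^kh_k(x)h_k(y).
\end{equation}
For a signed measure $\sigma$ with finite moments, put
\begin{equation}
a_k(\sigma)=\int h_k\,d\sigma,\qquad
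[\sigma]_z=\sum_{k\ge0}\frac{a_k(\sigma)^2}{k+1}z^k,\qquad
\|\sigma\|_r=[\sigma]_r^{1/2}\quad(r>0).
\end{equation}
By the Cauchy--Schwarz inequality,
\begin{equation}
\label{eq:cs}
\bigl|[\sigma+\sigma']_{-r}-[\sigma]_{-r}\bigr|
\le2\|\sigma\|_r\|\sigma'\|_r+\|\sigma'\|_r^2.
\end{equation}

Let $R(\rho)$ be the covariance of $e(Z)$ and $e(Z')$, where $(Z,Z')$
is a standard Gaussian pair with correlation $\rho$. The error
autocovariance of fGn at lag $j$ is then $R(\rho_j)$. Suppose that $Q$
has jumps $s_i$ at thresholds $t_i$. Since
$(h_k\phi)'=-\sqrt{k+1}\,h_{k+1}\phi$, integration by parts in the
Hermite expansion of $e$ gives
\begin{equation}
\label{eq:R}
R(z)=z\,[\phi\,de]_z,\qquad
\phi\,de=\sum_i s_i\phi(t_i)\delta_{t_i}-\gamma,
\end{equation}
and $a_0(\phi\,de)=\E\,Ze(Z)$. Thus $R$ is analytic in the unit disc.
For $Q\in\mathcal Q_M$ we have $|R(z)|\le R(1)\le1$ there. If also
$R(-r_j)=0$ for $1\le j\le K$, division by the Blaschke factors and the
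maximum principle give
\begin{equation}
\label{eq:blaschke}
|R(z)|\le|z|\prod_{j=1}^{K}\left|\frac{z+r_j}{1+r_jz}\right|,
\qquad |z|<1.
\end{equation}

\subsection{fGn Signals}
\label{sec:3.1}

We need three lemmas. The first bounds $R$ from below at positive
arguments.

\begin{lemma}
\label{lem:rank}
Let $0<r<1$ and $\kappa=r/(1+\sqrt{1-r^2})$. Every quantizer with at
most $m$ jumps satisfies
\begin{equation}
R(r)\ge\frac{r\sqrt{1-r^2}}{2m+1}\,\kappa^{2m}.
\end{equation}
\end{lemma}

\begin{proof}
By (\ref{eq:mehler}) and (\ref{eq:R}),
$R'(r)=\iint p_r(x,y)\,de(x)\,de(y)$. Put $\tau=(1-r^2)^{1/4}$. Since
$r=2\kappa/(1+\kappa^2)$ and $\tau^2=(1-\kappa^2)/(1+\kappa^2)$, direct
substitution gives
\[
\tau^2p_r(\tau x,\tau y)
=(1-\kappa^2)\frac{p_\kappa(x,y)^2}{\phi(x)\phi(y)}.
\]
Let $\tilde e(x)=e(\tau x)/\tau$, which is again the error of a
quantizer with at most $m$ jumps. Expanding both factors $p_\kappa$, we
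get
\[
R'(r)=(1-\kappa^2)\sum_{i,j\ge0}\kappa^{i+j}
\Bigl(\int h_ih_j\phi\,d\tilde e\Bigr)^2.
\]
Termwise integration is allowed because
$\int|h_ih_j|\phi\,|d\tilde e|$ is bounded in $i,j$.

Now $\int h_ih_j\phi\,d\tilde e=A_{ij}-\delta_{ij}$, where each jump
contributes a matrix of rank one to $A$. The double sum is therefore
the squared Hilbert--Schmidt distance from $\mathrm{diag}(\kappa^i)$ to
a matrix of rank at most $m$. By the Eckart--Young theorem it is at
least $\sum_{i\ge m}\kappa^{2i}$. Hence $R'(r)\ge\kappa^{2m}$.

Finally, $d\log\kappa/dr=1/(r\sqrt{1-r^2})$ and
$(r\sqrt{1-r^2})'\le1$. So the derivative of the claimed bound is at
most $\kappa^{2m}$, and both sides vanish at $r=0$.
\end{proof}

The second lemma describes the perturbations we shall use. Define
\begin{equation}
u_k(x)=h_k(\sqrt2\,x),\quad g_k(x)=\sqrt2\,u_k(x)e^{-x^2/2},\quad
\eta_k=g_k\gamma,\quad \lambda(r)=\frac{r}{2-r}.
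\end{equation}
Then $|g_k|\le\sqrt2$ and $\int u_l\,d\eta_k=\delta_{kl}$.

\begin{lemma}
\label{lem:eta}
We have $|\int u_k\,d\gamma|\le1$ and $\int u_k^2\,d\gamma\le C4^k$.
The moment $a_l(\eta_k)$ vanishes unless $l-k$ is even and
nonnegative. For fixed $r\in(0,1)$,
\begin{equation}
\lambda(r)^ke^{-o(k)}\le\|\eta_k\|_r^2\le2\lambda(r)^k.
\end{equation}
\end{lemma}

\begin{proof}
We use $\sum_l h_l(x)z^l/\sqrt{l!}=e^{zx-z^2/2}$. It shows that
$\int u_k\,d\gamma$ is zero for odd $k$ and equals
$2^{-i}\binom{2i}{i}^{1/2}$ for $k=2i$. Formula (\ref{eq:mehler}) gives
$\sum_k4^{-k}u_k(x)^2=Ce^{2x^2/5}$, which is $\gamma$-integrable. This
proves the first sentence.

The same generating function gives
\[
\sum_l a_l(\eta_k)\frac{z^l}{\sqrt{l!}}
=e^{-z^2/4}\,\frac{(z/\sqrt2)^k}{\sqrt{k!}}.
\]
This proves the second sentence and shows that
\[
\|\eta_k\|_r^2=\sum_{i\ge0}\binom{k+2i}{k}\Bigl(\frac r2\Bigr)^{k+2i}
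\frac{4^{-i}\binom{2i}{i}}{k+2i+1}.
\]
The last fraction is at most one, so the sum is at most
$(r/2)^k(1-r/2)^{-k-1}\le2\lambda(r)^k$. For the lower bound, keep one
term with $2i=k\lambda(r)+O(1)$ and apply Stirling's formula.
\end{proof}

The third lemma turns a small perturbation into a quantizer.

\begin{lemma}
\label{lem:gauss}
Let $m$ be large, and let $g$ be a linear combination of
$g_0,\dots,g_{2m-1}$ with $\|g\|_\infty\le m^{-2}$. Let
$\nu=\sum_iw_i\delta_{t_i}$ be the $m$-point Gauss quadrature rule of
$(1+g)\gamma$. Let $Q$ have jumps $s_i=w_i/\phi(t_i)>0$ at the $t_i$,
with the additive constant chosen so that $\E\,e(Z)=0$. Then
$\E\,e(Z)^2\le C/m$ for an absolute constant $C$. Moreover
$\phi\,de=g\gamma+\xi$, where
\begin{equation}
\label{eq:xi}
a_k(\xi)=0\quad(k<2m),\qquad
\|\xi\|_r^2\le C_r\,m^3\lambda(r)^{2m}\quad(0<r<1).
\end{equation}
The thresholds and jumps depend continuously on $g$.
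\end{lemma}

\begin{proof}
The nodes are the simple zeros of an orthogonal polynomial whose
coefficients depend continuously on the moments, and the weights are
integrals of Lagrange polynomials. This gives continuity.

i) We first show that, with the nodes in increasing order,
\begin{equation}
\label{eq:nodes}
|t_i|\le3\sqrt m,\qquad t_{i+1}-t_i\ge m^{-1/2},\qquad
s_i\le C(1+t_i^2)\,m^{-1/2}.
\end{equation}

Take $g=0$. The nodes are the eigenvalues of the Jacobi matrix with
zero diagonal and off-diagonal entries $\sqrt1,\dots,\sqrt{m-1}$, so
$|t_i|\le2\sqrt{m-1}$. The function $U=h_me^{-x^2/4}$ satisfies
$U''+qU=0$ with $q=m+\frac12-\frac{x^2}4$. By Sturm comparison the
gaps are at least $\pi/\sqrt{m+1/2}$.

Where $q>0$, the function $F=U^2+U'^2/q$ has derivative
$xU'^2/(2q^2)$. Hence $F(t_i)\ge F(0)\ge cm^{-1/2}$, by
$h_{2l}(0)^2=4^{-l}\binom{2l}{l}$ and $h_m'=\sqrt m\,h_{m-1}$. Since
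$w_i=h_m'(t_i)^{-2}$,
\[
s_i=\frac{\sqrt{2\pi}}{U'(t_i)^2}\le\frac{C\sqrt m}{q(t_i)}.
\]
Here $q(t_i)\ge\frac32$ always, and $q(t_i)\ge\frac34m$ when
$t_i^2\le m$. This proves (\ref{eq:nodes}) for $g=0$.

For general $g$, the nodes are the successive min--max values of
$\int xp^2(1+g)\,d\gamma/\int p^2(1+g)\,d\gamma$ over polynomials $p$
of degree less than $m$. For such $p$, we have
$\|xp\|\le2\sqrt m\|p\|$ in $L^2(\gamma)$. So the quotient, and hence
each node, differs from its value at $g=0$ by at most $8m^{-3/2}$.
Also, $w_i$ is the minimum of $\int p^2(1+g)\,d\gamma$ over such $p$
with $p(t_i)=1$. Therefore
\[
s_i\le\frac{1+\|g\|_\infty}{\phi(t_i)\sum_{k<m}h_k(t_i)^2},
\]
with equality for $g=0$. On $|x|\le3\sqrt m$, the logarithmic
derivative of $\phi\sum_{k<m}h_k^2$ is at most $5\sqrt m$ in modulus,
because $h_k'=\sqrt k\,h_{k-1}$. Thus (\ref{eq:nodes}) holds for all
admissible $g$.

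ii) Let $n\ge2m$ and $r=1-1/n$. Then
\[
p_r(x,y)\le\sqrt n\,e^{-(x^2+y^2)/4}e^{-n(x-y)^2/6}.
\]
By (\ref{eq:nodes}), the matrix $(e^{-n(t_i-t_l)^2/6})$ has bounded row
sums. Using $r^n\ge\frac14$ and (\ref{eq:nodes}) again,
\[
\sum_{k\le n}a_k(\nu)^2\le4\sum_{i,l}s_is_l\,p_r(t_i,t_l)
\le C\sqrt n\sum_is_i^2e^{-t_i^2/2}\le C\sqrt{n/m}.
\]
Summing over dyadic blocks gives
$\sum_{k\ge2m}a_k(\nu)^2/(k+1)\le C/m$. The moments of
$\phi\,de=\nu-\gamma$ equal $a_k(\nu)$ for $k\ge2m$ and $a_k(g\gamma)$
for $k<2m$. The squares of the latter sum to at most $m^{-4}$ by
Bessel's inequality. Hence $\E\,e(Z)^2=R(1)\le C/m$.

iii) The measure $\xi=\nu-(1+g)\gamma$ annihilates polynomials of
degree less than $2m$. For $k\ge2m$ we have $\int u_kg\,d\gamma=0$, so
\[
\Bigl|\int u_k\,d\xi\Bigr|\le1+\sum_iw_ie^{t_i^2/2}\le Cm^{3/2}.
\]
Since $h_l=\sum_{k\le l}a_l(\eta_k)u_k$, we have
$a_l(\xi)=\sum_{k\ge2m}a_l(\eta_k)\int u_k\,d\xi$. Thus
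$\|\xi\|_r\le Cm^{3/2}\sum_{k\ge2m}\|\eta_k\|_r$, and
\textit{Lemma \ref{lem:eta}} gives (\ref{eq:xi}).
\end{proof}

We can now state the limits on whiteness.

\begin{theorem}
\label{thm:lower}
Consider stationary unit-variance fGn and the class $\mathcal Q_M$.

i) If $H>\frac12$, no quantizer makes two errors uncorrelated, and
$e^{-CM}\le\varepsilon_M\le e^{-cM}$ for large $M$. The same holds for
$H<\frac12$ if only odd quantizers are allowed.

ii) If $H<\frac12$, then $N_M\le(2+o(1))M$.

iii) If $H<\frac12$, then $\varepsilon_M\ge e^{-CM}M^{-(4-4H)M}$ for
large $M$.
\end{theorem}

\begin{proof}
i) In both cases $|R(\rho_j)|=R(r_j)$, since $R$ is odd when $Q$ is
odd. \textit{Lemma \ref{lem:rank}} shows that this is positive, and at
$j=1$ it gives the lower bound. The quantizer of
\textit{Lemma \ref{lem:gauss}} with $g=0$ is odd and satisfies
$|R(\rho_j)|\le r_1^{2m+1}$.

ii) Fix $\delta>0$. Suppose that $R(-r_j)=0$ for
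$j\le K=\lceil(2+\delta)m\rceil$. By (\ref{eq:blaschke}) and
(\ref{eq:r}),
\[
R(r_K)\le\prod_{j\le K}2r_j
\le\exp\bigl(-(2+\delta)\alpha m\log m+O(m)\bigr).
\]
But \textit{Lemma \ref{lem:rank}}, with $\kappa\ge r/2$, gives
\begin{equation}
\label{eq:small}
R(r_K)\ge\exp\bigl(-2\alpha m\log m-O(m)\bigr)
\qquad\text{whenever }K\asymp m.
\end{equation}
These bounds are incompatible for large $m$.

iii) Let $\varepsilon=\sup_j|R(-r_j)|$ and $K=3m$. Let $I$ be the
polynomial of degree less than $K$ that interpolates $R$ at
$-r_{K+1},\dots,-r_{2K}$. By (\ref{eq:r}), these points have modulus at
most $CK^{-\alpha}$, and $|r_{K+i}-r_{K+l}|\ge c|i-l|K^{-\alpha-1}$.
Lagrange's formula gives
\[
|I(r_K)|\le\varepsilon\sum_{i=1}^K\frac{(CK)^{K-1}}{(i-1)!\,(K-i)!}
\le\varepsilon\,e^{O(m)}.
\]
For large $m$, the interpolation remainder is
\[
R(r_K)-I(r_K)=\frac1{2\pi\mathrm i}\oint_{|z|=1/2}\frac{R(z)}{z-r_K}
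\prod_{j=K+1}^{2K}\frac{r_K+r_j}{z+r_j}\,dz.
\]
Its modulus is at most $\exp(-3\alpha m\log m+O(m))$. Comparison with
(\ref{eq:small}) gives $\varepsilon\ge\exp(-2\alpha m\log m-O(m))$.
\end{proof}

The main result is that parts ii) and iii) are attained together. At a
negative correlation the even and odd Hermite components of the error
contribute with opposite signs. We balance them at almost $2M$ lags at
once.

\begin{theorem}
\label{thm:main}
Consider stationary unit-variance fGn with fixed $H<\frac12$. For
every large $M$ there is a nondecreasing $M$-level quantizer whose
error has mean zero and variance $O(1/M)$, is uncorrelated with every
sample of the signal, and satisfies
\begin{equation}
R(\rho_j)=0\quad\text{for }1\le j\le(2-o(1))M,\qquad
\sum_{j\ge1}|R(\rho_j)|\le M^{-(4-4H-o(1))M}.
\end{equation}
Consequently
\begin{equation}
N_M=(2+o(1))M,\qquad \varepsilon_M=M^{-(4-4H+o(1))M}.
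\end{equation}
\end{theorem}

\begin{proof}
A fixed number $J$ of short lags will be cancelled by $J$ separate
perturbations. One further perturbation, built from a polynomial, will
cancel the long lags. Note that $\sum_jr_j<\infty$, since $\alpha>1$.

i) \emph{Parameters.} Fix $\delta\in(0,\frac14)$ and put
\[
\Psi(v)=(2-2\delta)v+\delta(e^v-1)\quad(v\le0),\qquad
\psi(r)=\exp\Psi(\log\lambda(r)).
\]
Then $\Psi$ is strictly convex, $\Psi(0)=0$, and
$2-2\delta<\Psi'\le2-\delta$. On $(0,1)$,
\begin{equation}
\label{eq:psi}
\lambda(r)^2<\psi(r)\le r^{2-2\delta},\qquad
\psi(r)/r^{2-2\delta}\text{ is increasing}.
\end{equation}
Choose $J\ge1$ with $r_J^{2\delta}\le\frac1{100}$, and choose
$r_*\in(r_{J+1},r_J)$. These do not depend on $m$, and the constants
below may depend on them. Set
\[
L=\lfloor(2-4\delta)m\rfloor,\qquad K=J+L-1,\qquad
\beta=\psi(r_*)^mr_*^{-L},
\]
\[
\omega(z)=z\prod_{j=J+1}^{K}(z+r_j)=\sum_{k=0}^{L}b_kz^k.
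\]
Here $b_0=0$, $b_k>0$ for $1\le k\le L$, and $b_L=1$. By
(\ref{eq:psi}), $\beta\le100^{-m}$. By summability,
$\omega(r)\le C_rr^L$ for each fixed $r>0$.

The unknowns are $x_1,\dots,x_{L-1}$ and $y_1,\dots,y_J$, ranging over
the cube $[-\frac12,\frac12]^K$. We put $x_L=0$. All estimates below
are uniform on this cube as $m\to\infty$.

ii) \emph{The quantizer.} For $1\le j\le J$, let $v_j=\log\lambda(r_j)$
and let $k_j$ be the least even integer with $k_j\ge m\Psi'(v_j)$. For
large $m$ we have $L<k_j<2m-1$. Define
\[
\sigma_j=\psi(r_j)^{m/2}\left(
\sqrt{1+y_j}\,\frac{\eta_{k_j}}{\|\eta_{k_j}\|_{r_j}}
+\frac{\eta_{k_j+1}}{\|\eta_{k_j+1}\|_{r_j}}\right).
\]
By \textit{Lemma \ref{lem:eta}}, the first term has nonzero Hermite
moments only in even degrees and the second only in odd degrees, all
greater than $L$. Hence
\begin{equation}
\label{eq:own}
[\sigma_j]_{-r_j}=y_j\,\psi(r_j)^m,\qquad
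\|\sigma_j\|_{r_j}^2\le3\psi(r_j)^m.
\end{equation}
Let $\ell_j$ be the tangent line to $\Psi$ at $v_j$.
\textit{Lemma \ref{lem:eta}} also gives
\[
\|\sigma_j\|_r^2\le e^{m\ell_j(\log\lambda(r))+o(m)},\qquad
\|d\sigma_j/d\gamma\|_\infty^2\le e^{m\ell_j(0)+o(m)}.
\]
By strict convexity, $\ell_j<\Psi$ away from $v_j$. So the density
$d\sigma_j/d\gamma$ is exponentially small, and
\begin{equation}
\label{eq:other}
\|\sigma_j\|_r^2=o(\psi(r)^m)
\qquad\text{for fixed }r\in(0,1),\ r\ne r_j.
\end{equation}

Next define
\[
P=\sum_{k=1}^{L}\sqrt{(k+1)\beta b_k(1+x_k)}\;h_k,\qquad
\sigma_0=\sum_{k<2m}\Bigl(\int u_kP\,d\gamma\Bigr)\eta_k.
\]
The measures $\sigma_0$ and $P\gamma$ agree on $u_0,\dots,u_{2m-1}$,
and hence on all polynomials of degree less than $2m$. We have
$\int P^2d\gamma\le3m\beta\,\omega(1)\le Cm\,100^{-m}$. By
\textit{Lemma \ref{lem:eta}}, for large $m$,
\[
\|d\sigma_0/d\gamma\|_\infty^2\le Cm\,16^m100^{-m}\le4^{-m}.
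\]
The moments of $\sigma_0$ vanish for $L<k<2m$, so Bessel's inequality
gives
\begin{equation}
\label{eq:high}
\sum_{k>L}\frac{a_k(\sigma_0)^2}{k+1}r^k\le4^{-m}r^{2m}
\le\lambda(r)^{2m}\qquad(0<r<1).
\end{equation}

The density $g$ of $\sigma_0+\dots+\sigma_J$ with respect to $\gamma$
meets the hypotheses of \textit{Lemma \ref{lem:gauss}}. We obtain a
nondecreasing quantizer in $\mathcal Q_M$, depending continuously on
$(x,y)$, with centered error of variance $O(1/m)$ and
\[
\sigma:=\phi\,de=\sigma_0+\sigma_1+\dots+\sigma_J+\xi.
\]
Only $\sigma_0$ contributes in degrees at most $L$. Therefore
\begin{equation}
\label{eq:split}
[\sigma]_z=\beta\omega(z)+\beta\sum_{k=1}^{L-1}b_kx_kz^k+T(z),\qquad
T(z)=\sum_{n>L}d_nz^n,
\end{equation}
where each $d_n\in[0,1]$ is continuous in $(x,y)$. In particular
$a_0(\sigma)=0$, so the error is uncorrelated with every sample of the
signal.

iii) \emph{The short lags.} Let $j\le J$. By (\ref{eq:psi}), the
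degrees $k\le L$ contribute to $\|\sigma_0\|_{r_j}^2$ at most
\[
\tfrac32\beta\omega(r_j)\le C\psi(r_*)^m(r_j/r_*)^L
\le C\psi(r_j)^m(r_*/r_j)^{2\delta m}.
\]
Together with (\ref{eq:xi}), (\ref{eq:other}), (\ref{eq:high}) and
$\lambda^2<\psi$, this shows that
$\|\sigma-\sigma_j\|_{r_j}^2=o(\psi(r_j)^m)$. By (\ref{eq:cs}) and
(\ref{eq:own}),
\begin{equation}
\label{eq:short}
\psi(r_j)^{-m}[\sigma]_{-r_j}=y_j+o(1).
\end{equation}

iv) \emph{The long lags.} The bounds (\ref{eq:xi}), (\ref{eq:other})
and (\ref{eq:high}) at $r=r_*$ give
\begin{equation}
\label{eq:T}
T(r_*)=o(\psi(r_*)^m)=o(\beta r_*^L).
\end{equation}
We now divide $T$ by $\omega$. Some $b_k$ are superexponentially small,
so we need to bound each coefficient of the remainder relative to the
corresponding $b_k$.

Let $E_l$ and $F_l$ be the elementary and complete symmetric
polynomials of degree $l$ in the $L$ numbers $0,r_{J+1},\dots,r_K$.
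Then $b_k=E_{L-k}$. Since $E_{i+l}\le E_iE_l$, we have
$b_{k-l}\le b_kE_l$ for $0\le l\le k$. For $n>L$, expanding
$1/\omega$ at infinity shows that the quotient of $z^n$ by $\omega$ is
\[
\sum_{l=0}^{n-L}(-1)^{n-L-l}F_{n-L-l}\,z^l.
\]
Hence the remainder $\sum_{k<L}V_{n,k}z^k$ satisfies
\begin{equation}
\label{eq:V}
|V_{n,k}|\le b_k\sum_{l=0}^{n-L}E_lF_{n-L-l}
\le b_k\,r_*^{\,n-L}\prod_{j>J}\frac{r_*+r_j}{r_*-r_j}.
\end{equation}
For the second inequality, the sum is the coefficient of $w^{n-L}$ in
$\prod_{J<j\le K}(1+r_jw)/(1-r_jw)$. This series has nonnegative
coefficients, and we evaluate it at $w=1/r_*$. The infinite product in
(\ref{eq:V}) converges and does not depend on $m$.

Put $V_k=\sum_{n>L}d_nV_{n,k}$. The series converges uniformly on the
cube, so $V_k$ is continuous. By (\ref{eq:T}) and (\ref{eq:V}), $V_0=0$
and
\begin{equation}
\label{eq:long}
\max_{1\le k<L}\frac{|V_k|}{\beta b_k}=o(1).
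\end{equation}
At the zeros of $\omega$ we have $T(z)=\sum_{k<L}V_kz^k$. So
(\ref{eq:split}) shows that $[\sigma]_{-r_j}=0$ for all $J<j\le K$
whenever $x_k+V_k/(\beta b_k)=0$ for $1\le k<L$.

v) \emph{Solving the equations.} Consider the continuous map
\[
\Phi(x,y)=\Bigl(\bigl(x_k+V_k/(\beta b_k)\bigr)_{1\le k<L},\
\bigl(\psi(r_j)^{-m}[\sigma]_{-r_j}\bigr)_{1\le j\le J}\Bigr).
\]
By (\ref{eq:short}) and (\ref{eq:long}), the map $\mathrm{id}-\Phi$
sends the cube into itself for large $m$. Brouwer's theorem gives a
zero of $\Phi$. The corresponding quantizer has $R(-r_j)=0$ for all
$j\le K$.

For $j>K$, (\ref{eq:blaschke}) gives
$|R(-r_j)|\le r_j\prod_{i\le K}r_i$. Thus
\[
\sum_{j\ge1}|R(\rho_j)|\le\exp\bigl(-\alpha K\log K+O(K)\bigr),\qquad
K=(2-4\delta)m+O(1).
\]
Letting $\delta$ tend to zero sufficiently slowly with $M$ proves the
first assertion. The second follows from it and
\textit{Theorem \ref{thm:lower}}.
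\end{proof}

\subsection{fBm Signals}
\label{sec:3.2}

The samples of fBm are positively correlated, so one might expect the
obstruction of \textit{Theorem \ref{thm:lower}} i). However, that
obstruction depends on equal variances. We use the following known
lemma. The \emph{negative index} of a quadratic form is the supremum of
the dimensions of the subspaces on which it is negative definite.

\begin{lemma}
\label{lem:AS}
\cite[Chapter 20]{AS04} Let $q=(q_1,\dots,q_d)$ consist of real
quadratic forms on a finite-dimensional space. Suppose that
$\sum_i\mu_iq_i$ has negative index at least $d$ for every
$\mu\in\mathbb R^d\setminus\{0\}$. Then $q$ has a zero at which its
derivative is onto $\mathbb R^d$.
\end{lemma}

\begin{theorem}
\label{thm:fbm}
Let $B_1,\dots,B_N$, $N\ge2$, be centered and jointly Gaussian, with
distinct positive variances and pairwise correlation coefficients in
$(0,1)$. In particular, they may be $N$ samples of fBm with any
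$H\in(0,1)$. There are $\Delta_0,C>0$, depending only on their joint
law, with the following property.

Let $Q_0$ be any quantizer with
$\Delta:=\max_i(\E(Q_0(B_i)-B_i)^2)^{1/2}\le\Delta_0$. Then one can
move each output level of $Q_0$ by at most $C\Delta$, keeping the
thresholds and the order of the levels, so that the new error
satisfies, for all $i,j\le N$,
\begin{equation}
\E\,e(B_i)=0,\qquad \E\,B_je(B_i)=0,\qquad
\E\,e(B_i)e(B_j)=D\,\delta_{ij},
\end{equation}
where $0<D\le C\Delta^2$.
\end{theorem}

\begin{proof}
Let $v_i$ and $\phi_i$ be the variance and density of $B_i$, and let
$c_{ij}=\E\,B_iB_j$. Let $\mathcal H$ be the space of real functions
with finite norm $\|f\|=\max_i(\E f(B_i)^2)^{1/2}$. This is equivalent
to the Gaussian $L^2$ norm for the largest variance, so both the
polynomials and $C_c^\infty(\mathbb R)$ are dense. Let $q$ be the
vector of the $d=\binom N2+N-1$ continuous quadratic forms
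\[
\E f(B_i)f(B_j)\quad(i<j),\qquad
\E f(B_i)^2-\E f(B_1)^2\quad(i>1).
\]
A nontrivial combination of them has the form
\[
q_\mu(f)=\sum_{i\le j}\mu_{ij}\,\E f(B_i)f(B_j),\qquad
\mu\ne0,\quad\sum_i\mu_{ii}=0.
\]
In i) and ii) we show that $q_\mu$ has infinite negative index.

i) Suppose that some $\mu_{ii}\ne0$. The function
$\sum_i\mu_{ii}\phi_i$ is nonzero and has integral zero, so it is at
most $-c$ on some interval. The bivariate densities are bounded. Hence,
for $f$ supported in a subinterval $I$, the terms with $i<j$ are at
most $C(\int|f|)^2\le C|I|\int f^2$ in modulus. For short $I$, the form
$q_\mu$ is therefore negative definite on $C_c^\infty(I)$.

ii) Suppose that all $\mu_{ii}=0$ and that the negative index is
finite. By density, there is a negative definite subspace of maximal
dimension spanned by polynomials $P_l$, which we normalize by
$q_\mu(P_l,P_{l'})=-\delta_{ll'}$. The form is nonnegative on the
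$q_\mu$-orthogonal complement. Hence
\[
q_\mu(f)\ge-\sum_lq_\mu(f,P_l)^2\qquad(f\in\mathcal H).
\]
Apply this to the real and imaginary parts of $e^{zx}$, where
$z^2=2ue^{\mathrm i\theta}$ and $u>0$, and add the two inequalities.
The left side becomes
\begin{equation}
\label{eq:osc}
\sum_{i<j}\mu_{ij}\,e^{\Lambda_{ij}u}
\cos\bigl(u(v_i-v_j)\sin\theta\bigr),\qquad
\Lambda_{ij}=2c_{ij}+(v_i+v_j)\cos\theta.
\end{equation}
Fix $\theta$ slightly larger than $\pi/2$, so that all
$\Lambda_{ij}>0$. By avoiding finitely many values of $\theta$, we also
ensure that pairs with the same $\Lambda_{ij}$ have the same sum
$v_i+v_j$. Distinct such pairs then have distinct nonzero values of
$|v_i-v_j|$.

Each expectation $\E\,e^{zB_i}P_l(B_j)$ is $e^{v_iz^2/2}$ times a
polynomial in $z$. Since $\cos\theta<0$, the right side of our
inequality tends to zero as $u\to\infty$. On the other hand,
(\ref{eq:osc}) equals $e^{\Lambda u}(S(u)+o(1))$, where $\Lambda>0$ and
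$S$ is a nontrivial sum of cosines with distinct positive frequencies.
The function $S$ is bounded, with mean zero and positive mean square,
so $\liminf_{u\to\infty}S(u)<0$. Thus (\ref{eq:osc}) is unbounded
below, a contradiction.

iii) By density, the negative index is also infinite on
$C_c^\infty(\mathbb R)$. Let $\mathcal V\subset C_c^\infty(\mathbb R)$
be the common kernel of the $2N$ linearly independent functionals
$\E f(B_i)$ and $\E B_if(B_i)$. It has finite codimension, so each
$q_\mu$ is negative definite on some $d$-dimensional subspace of
$\mathcal V$. The same subspace works for nearby $\mu$. By compactness
of the unit sphere, finitely many subspaces suffice.
\textit{Lemma \ref{lem:AS}}, applied to their sum, gives
$f_0\in\mathcal V$ with $q(f_0)=0$ at which the derivative of
$q|_{\mathcal V}$ is onto.

Let $\mathcal F:\mathcal H\to\mathbb R^{2N+d}$ list the $2N$
functionals and $q$. Then $\mathcal F(f_0)=0$, and the derivative at
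$f_0$ maps $C_c^\infty(\mathbb R)$ onto $\mathbb R^{2N+d}$. Choose
$f_1,\dots,f_{2N+d}\in C_c^\infty(\mathbb R)$ that it maps to the
standard basis, and put $f_y=f_0+\sum_ly_lf_l$. Then
$\mathcal F(f_y)=y+O(|y|^2)$. Since $\mathcal F$ is Lipschitz on
bounded sets, there are $\varrho,\chi>0$ such that
\begin{equation}
\label{eq:stable}
|\mathcal F(f_y+\zeta)-y|\le\varrho
\qquad\text{whenever }|y|\le\varrho,\ \|\zeta\|\le\chi.
\end{equation}

iv) Put $t=2\Delta/\chi$. Choose $\Delta_0$ so small that
$t\|f_y'\|_\infty\le\frac12$ for $|y|\le\varrho$. The quantizer
$Q_y=Q_0+t\,f_y\circ Q_0$ has the thresholds of $Q_0$. Its levels have
moved by at most $C\Delta$ and keep their order. Its error $e_y$
satisfies
\[
\|e_y/t-f_y\|\le\Delta/t+\|f_y'\|_\infty\Delta\le\chi.
\]
By (\ref{eq:stable}), the continuous map
$y\mapsto y-\mathcal F(e_y/t)$ sends the ball $|y|\le\varrho$ into
itself. At a fixed point $\mathcal F(e_y/t)=0$, and so
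$\mathcal F(e_y)=0$ by homogeneity. It follows that
$\E B_je_y(B_i)=(c_{ij}/v_i)\,\E B_ie_y(B_i)=0$. The common variance
$D$ is at most $C\Delta^2$. It is positive because $Q_y$ takes finitely
many values.
\end{proof}

\section{Some Consequences for the Spectra}
\label{sec:4}

The simulations in \cite{LLCZ09} test whiteness through the power
spectral density (PSD) of the error and through the PCA eigen-spectrum.
The theorems above give statements about the population versions of
both.

For fGn with $H<\frac12$ and $Q\in\mathcal Q_M$, the PSD of the error
is $S_e(\theta)=R(1)+2\sum_{j\ge1}R(\rho_j)\cos j\theta$. Its largest
deviation from $R(1)$ lies between $\sup_j|R(\rho_j)|$ and
$2\sum_j|R(\rho_j)|$. Also $M^{-2}\le R(1)\le1$, the lower bound being
the Gaussian rate-distortion bound. \textit{Theorems \ref{thm:lower}}
and \textit{\ref{thm:main}} therefore determine the flattest possible
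PSD:
\begin{equation}
\inf_{Q\in\mathcal Q_M}\ \sup_\theta
\left|\frac{S_e(\theta)}{R(1)}-1\right|=M^{-(4-4H+o(1))M}.
\end{equation}

On a block of $(2-o(1))M$ samples in \textit{Theorem \ref{thm:main}},
and on the $N$ samples in \textit{Theorem \ref{thm:fbm}}, the
covariance matrix of the quantized signal is that of the signal plus a
multiple of the identity. The principal components are thus unchanged,
and every eigenvalue rises by exactly the error variance.

These quantizers are obtained by fixed-point arguments and are tuned to
the exact law of the signal. In \textit{Theorem \ref{thm:main}} we prove
a mean square error of $O(1/M)$, and we do not know whether the same
whiteness is compatible with the optimal order $M^{-2}$. In
\textit{Theorem \ref{thm:fbm}} the order of the mean square error is
preserved, but we have not estimated how the constants grow with $N$.

\begin{thebibliography}{99}

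\bibitem{MV68} B. B. Mandelbrot and J. W. Van Ness, ``Fractional
Brownian motions, fractional noises and applications,'' \emph{SIAM
Review}, vol. 10, pp. 422--437, 1968.

\bibitem{LLCZ09} Z. Li, L. Li, Y. Chen, and Y. Zhang, ``Quantization
errors of fGn and fBm signals,'' arXiv:0905.4656, 2009.

\bibitem{Hosking81} J. R. M. Hosking, ``Fractional differencing,''
\emph{Biometrika}, vol. 68, pp. 165--176, 1981.

\bibitem{Bennett48} W. R. Bennett, ``Spectra of quantized signals,''
\emph{Bell Syst. Tech. J.}, vol. 27, pp. 446--472, 1948.

\bibitem{SS77} A. B. Sripad and D. L. Snyder, ``A necessary and
sufficient condition for quantization errors to be uniform and
white,'' \emph{IEEE Trans. Acoust., Speech, Signal Process.}, vol. 25,
pp. 442--448, 1977.

\bibitem{MN05} D. Marco and D. L. Neuhoff, ``The validity of the
additive noise model for uniform scalar quantizers,'' \emph{IEEE Trans.
Inf. Theory}, vol. 51, pp. 1739--1755, 2005.

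\bibitem{JWW07} D. Jimenez, L. Wang, and Y. Wang, ``White noise
hypothesis for uniform quantization errors,'' \emph{SIAM J. Math.
Anal.}, vol. 38, pp. 2042--2056, 2007.

\bibitem{VZ01} H. Viswanathan and R. Zamir, ``On the whiteness of
high-resolution quantization errors,'' \emph{IEEE Trans. Inf. Theory},
vol. 47, pp. 2029--2038, 2001.

\bibitem{LL11} G. La Spada and F. Lillo, ``The effect of round-off
error on long memory processes,'' arXiv:1107.4476, 2011.

\bibitem{GS93} R. M. Gray and T. G. Stockham, ``Dithered quantizers,''
\emph{IEEE Trans. Inf. Theory}, vol. 39, pp. 805--812, 1993.

\bibitem{CG92} W. Chou and R. M. Gray, ``Modulo sigma-delta
modulation,'' \emph{IEEE Trans. Commun.}, vol. 40, pp. 1388--1395,
1992.

\bibitem{AR13} E. Akyol and K. Rose, ``On constrained randomized
quantization,'' \emph{IEEE Trans. Signal Process.}, vol. 61, no. 13,
2013.

\bibitem{WV10} Y. Wu and S. Verd\'u, ``The impact of constellation
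cardinality on Gaussian channel capacity,'' in \emph{Proc. 48th
Allerton Conference}, 2010.

\bibitem{KOG21} T. Karvonen, C. J. Oates, and M. Girolami,
``Integration in reproducing kernel Hilbert spaces of Gaussian
kernels,'' arXiv:2004.12654, 2020.

\bibitem{MWY24} Y. Ma, Y. Wu, and P. Yang, ``On the best approximation
by finite Gaussian mixtures,'' arXiv:2404.08913, 2024.

\bibitem{Szego75} G. Szeg\H{o}, \emph{Orthogonal Polynomials}, 4th ed.,
American Mathematical Society, 1975.

\bibitem{Indritz61} J. Indritz, ``An inequality for Hermite
polynomials,'' \emph{Proc. Amer. Math. Soc.}, vol. 12, pp. 981--983,
1961.

\bibitem{AS04} A. A. Agrachev and Yu. L. Sachkov, \emph{Control Theory
from the Geometric Viewpoint}, Springer, 2004.

\end{thebibliography}

\end{document}
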